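# Planned Test-Time Scaling with Unseen Executors

Claude

*Autonomous unpublished manuscript*

## Abstract

In planned test-time scaling, a planner writes solution outlines and an executor expands each into an attempt. Planners are trained against a small or truncated executor and then run with a different one, yet their theory assumes a single known executor. We ask how many branches one planner needs in order to match, on **every executor that ranks outlines as the training executor does**, the pass@$k$ of the best planner for that executor. Optimizing pass@$k$ on the training executor gives no guarantee at any budget. We show that $\Theta(k\log(2k)/\varepsilon)$ branches are necessary and sufficient to come within $\varepsilon\le0.3$, however many outlines and problem types there are. We determine the minimax regret of independently sampled outlines exactly at every budget, and prove that coordinating the branches improves it only by a factor tending to one. With $n$ branches, the optimal regret is asymptotic to $\alpha_k k/n$, where $\alpha_1=\alpha_2=\alpha_3=1<\alpha_4$ and $\alpha_k=(0.1303\ldots)\ln k+O(1)$. The logarithm persists even when the new executor is uniformly stronger than the old one.

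## 1 Introduction

Planned Test-Time Scaling (PTTS; Wu et al., 2026) divides parallel reasoning between two models. A planner proposes one outline per branch, and a frozen executor completes each outline. The trained variant, PTTS-RL, rewards the planner when at least one completion is correct. Wu et al. analyze this scheme in a model where the executor is a fixed matrix of success rates.

Their experiments do not keep the executor fixed. They train with a 4k-token execution limit and evaluate with a 10k-token limit. They also reuse a planner trained with a 1.7B executor on a 4B executor, and suggest training small and upgrading only the executor. Each change alters the success rates, and hence the optimal plan. What can a planner guarantee for an executor it has never seen?

Something must carry over between executors. We assume only that, on each type of problem, a better outline remains a better outline. The success rates may otherwise change arbitrarily. We compare one $n$-branch planner with a $k$-branch *specialist* that is optimized for the new executor. The worst-case difference in pass rate is the **transfer regret**.

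Our contributions are threefold. (1) We give an exact formula for the minimax transfer regret of independently sampled outlines, valid for all $n$ and $k$. (2) We prove matching asymptotic lower bounds for arbitrary coordinated planners, with the sharp constant for each $k$ and the whole limiting regret curve for large $k$. (3) We give a convex, rank-based objective that attains the optimal leading term for large $k$ and tolerates errors in the ranking.

## 2 Related Work

**Coordinated test-time scaling.** K. Zhang et al. (2024) optimize the allocation of samples across inference configurations. Mahajan et al. (2026) learn populations of complementary policies, and Li et al. (2026) correlate samples while preserving their marginal distribution. We use the mode-selection model of Wu et al. (2026), with an unknown executor. R. Zhang et al. (2026) find that strategy rankings learned from one executor remain better than chance on others. This motivates our assumption, although it does not establish it.

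**Selection from rankings.** Viewing problem types as voters and outlines as candidates connects our question to stable lotteries (Cheng et al., 2020; Jiang et al., 2020). Cai and Zheng (2026) show that $n$ independent draws can match or beat any one candidate with probability $n/(n+1)$, and that this is optimal. That is our case $k=1$. A union bound then gives regret $k/(n+1)$ for executors with rates in $\{0,1\}$. Their extension to opponents with several ranked candidates compares sets by their best members. Song et al. (2025) compare a candidate with the $t$-th best member for a fixed $t$. With a noisy executor, every member of a plan matters, to an unknown degree.

The closest guarantee covering all cardinal values is due to Ebadian et al. (2024). They obtain the optimal $\Theta(\log m)$ approximation to proportional fairness from rankings of $m$ candidates. Applied here, it gives regret $O(k\log m/n)$. For outlines, $\log m$ is proportional to their length in tokens. We remove the dependence on $m$ and determine the constants.

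**Techniques.** Lemma 1 below is a form of the rank-equalization arguments of Charikar et al. (2025) and Song et al. (2025). Our harmonic lower bounds draw on the extremal distribution of Hommel (1983) in multiple testing and on the multiscale lower bound of Ebadian et al. (2024). To our knowledge, the reduction in Lemma 2 and the resulting exact and sharp regret formulas are new.

## 3 Planning for Unseen Executors

We formulate the problem in §3.1, describe the results in §3.2, and give a training objective in §3.3. Formal statements and proofs are in Appendix A.

### 3.1 From One Executor to Many

**Mode selection.** There are finite sets $\mathcal C$ of problem categories and $\mathcal Z$ of reasoning modes, or outlines. The hidden category $c$ has distribution $\omega$. If the planner observes a signal about $c$, then $\omega$ is the posterior and each signal is treated separately.

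An executor is a matrix $S\in[0,1]^{\mathcal Z\times\mathcal C}$. Given $c$, attempts are independent, and an attempt in mode $z$ succeeds with probability $S_{zc}$. An $n$-branch planner is a distribution $\pi$ on $\mathcal Z^n$. Its residual error, one minus its pass@$n$, is

$$\epsilon(\pi;S)=\mathbb E_{c\sim\omega}\,\mathbb E_{(z_1,\dots,z_n)\sim\pi}\prod_{j=1}^n(1-S_{z_jc}).$$

Let $\epsilon_k^*(S)$ be the least residual error of any $k$-branch planner. A deterministic plan attains it.

**Transfer regret.** The planner knows $\omega$ and a training executor $R$. It does not know the deployed executor $S$.

**Assumption 1 (Compatibility).** For all $z,z',c$, if $R_{zc}\ge R_{z'c}$, then $S_{zc}\ge S_{z'c}$.

Examples include extra internal retries, $S_{zc}=1-(1-R_{zc})^{t_c}$, and partial outline adherence, $S_{zc}=w_cR_{zc}+(1-w_c)b_c$. Define

$$\operatorname{Reg}_k(\pi)=\sup_{S\text{ compatible}}\big[\epsilon(\pi;S)-\epsilon_k^*(S)\big],\qquad \mathcal R_{\rm ptts}(n,k)=\sup_{\mathcal C,\mathcal Z,\omega,R}\ \inf_\pi\ \operatorname{Reg}_k(\pi).$$

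Define $\mathcal R_{\rm rs}(n,k)$ in the same way, restricting $\pi$ to repeated sampling of outlines, $\pi=p^{\otimes n}$.

### 3.2 Why Rankings Suffice for Transfer

**Fitting the training executor.** A planner that maximizes pass@$n$ under $R$ can have regret arbitrarily close to one, even against a single-branch specialist (Proposition 1). It ignores small differences between outlines that a stronger executor may amplify.

**An exact formula.** For $u,\theta\in[0,1]$, put

$$D_i(u)=\max_{0\le r\le1}\big[(1-ur)^n-(1-r)^i\big],\qquad g_\theta(u)=\max_{1\le i\le k}\frac{(D_i(u)-\theta)_+}{i}.$$

The quantity $D_i(u)$ is the largest loss when all useful outlines have the same success rate, the sampler gives them mass $u$, and the specialist gives them $i$ branches. These simple situations determine the worst case. For all $n,k\ge1$ (Proposition 2),

$$\mathcal R_{\rm rs}(n,k)=\min_{0\le\theta\le1}\Big\{\theta+k\int_0^1g_\theta(u)\,du\Big\}.\tag{1}$$

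**The regret curve.** Let

$$L(v)=\sup_{a\ge0}\,(e^{-a}-e^{-av}),\qquad \kappa=\max_{v>0}\frac{L(v)}v=0.1303\ldots$$

The maximum occurs at $v_*=2.53\ldots$, the root above one of $v\ln v=(v-1)^2$. Set $\Phi(v)=\kappa v$ for $0\le v\le v_*$ and $\Phi(v)=L(v)$ for $v\ge v_*$. With $H_k=\sum_{j\le k}1/j$, we prove for all $n,k\ge1$ that (Proposition 3)

$$\Phi\Big(\frac{kH_k}{n}\Big)\le\mathcal R_{\rm ptts}(n,k)\le\mathcal R_{\rm rs}(n,k)\le\Phi\Big(\frac{k\ln k}{n}\Big)+\frac{1.4\,k}{n}.\tag{2}$$

Since $\Phi(v_*)>0.33$, regret $\varepsilon\le0.3$ requires $n\ge\kappa kH_k/\varepsilon$. It is achieved once $n\ge(\kappa\ln k+1.4)k/\varepsilon$.

**The sharp constant.** Define

$$G_k(x)=\max_{1\le i\le k}\ \max_{0\le r\le1}\frac{e^{-xr}-(1-r)^i}{i},\qquad \alpha_k=\int_0^\infty G_k(x)\,dx.$$

For fixed $k$, both minimax regrets are asymptotic to $\alpha_kk/n$. Moreover, their ratio tends to one as $n\to\infty$, uniformly in $k$ (Proposition 4). Thus **coordination gives no first-order improvement in worst-case transfer**.

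We have $\alpha_k=1$ exactly when $k\le3$ (Appendix A.1). The known rate for noiseless executors therefore extends to noisy ones for up to three specialist branches, and fails from four onward.

### 3.3 Instantiation

For each $c$, fix a total order $\succeq_c$ that sorts modes by decreasing $R_{zc}$. For a distribution $p$ on modes, define the rank

$$U_c^p(z)=\sum_{z'\succeq_c z}p(z').$$

A small rank means that the sampler rarely proposes anything as good as $z$. Let $\Gamma$ be the inverse of the decreasing function

$$\chi(t)=\ln\frac1t+\begin{cases}2k-k^2t/\kappa,&0<t\le\kappa/k,\\ \kappa/t,&t\ge\kappa/k.\end{cases}$$

The planner minimizes

$$\mathcal J(p)=k\max_z\ \mathbb E_c\,\Gamma\big(nU_c^p(z)\big)\tag{3}$$

and then samples outlines independently from $p$. This objective is convex, and its value at any $p$ bounds that sampler's transfer regret. Its minimum is at most $(\kappa\ln k+1.5)k/n$ (Proposition 6).

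## 4 Discussion

**Stronger executors.** One might expect transfer to be easier when the executor only improves. Suppose $S_{zc}=\phi(R_{zc})$ for one nondecreasing concave function with $\phi(x)\ge x$, shared by all categories. Proposition 5 shows that the regret still has leading term $\kappa k\ln k/n$ when $k\to\infty$ and $k\ln k/n\to0$.

**Imperfect rankings.** If compatibility holds only up to a factor $\gamma$, multiplying the budget by $\gamma$ restores the guarantee of (3). If it fails entirely on an $\eta$ fraction of problems, the bound increases by $\eta$ (Proposition 6).

**Scope.** The logarithm is mild at common budgets: (2) gives $\alpha_k<2$ for $k\le64$, and regret below $0.1$ for $k=4$, $n=64$. Our results concern the worst case, and coordination can still help on a particular instance. For coordinated planners we determine the regret asymptotically and within the bounds (2), rather than exactly at every budget. We assume that the training rankings are known, and we report no experiments.

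## 5 Conclusion

Rankings of outlines are enough to plan for all compatible executors at once. Matching every $k$-branch specialist to within a small $\varepsilon$ costs $\Theta(k\log(2k)/\varepsilon)$ branches, and independent sampling from a suitable distribution is asymptotically minimax. Maximizing the training executor's pass rate gives no such guarantee, whereas a convex objective on ranks does.

## A Proofs of Propositions

We use the notation of §3, with $0^0=1$. The functions $D_i$, $g_\theta$ and $G_k$ are continuous, nonincreasing and take values in $[0,1]$.

**Result 1: Fitting the training executor does not ensure transfer.**

**Proposition 1.** *Let $f:(0,1)^n\to\mathbb R$ be continuous and strictly increasing in each coordinate, as pass@$n$ is. There are instances on which the planner maximizing $\mathbb E f(R_{z_1c},\dots,R_{z_nc})$ has $\operatorname{Reg}_1$ arbitrarily close to one.*

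*Proof.* Take a small $\eta>0$, two categories with probabilities $(\eta,1-\eta)$, and two modes with rates $(2\eta,\eta)$ and $(\eta,\eta+\rho)$. At $\rho=0$, the unique optimal plan uses the first mode on every branch. There are finitely many plans, so this remains true for small $\rho>0$.

Let $S$ raise every rate exceeding $\eta$ to one. This executor is compatible. The trained plan has error $(1-\eta)^{n+1}$, while one attempt in the second mode has error at most $\eta$. Let $\eta\to0$. $\square$

**Result 2: The minimax regret of repeated sampling has an exact formula.** The upper bound uses two lemmas. The first finds a sampler under which no mode has small rank too often.

**Lemma 1.** *For every continuous nonincreasing $g:[0,1]\to\mathbb R$, some $p$ satisfies $\mathbb E_c\,g(U_c^p(z))\le\int_0^1g$ for all $z$.*

*Proof.* Each function $f_z(p)=\mathbb E_c\,g(U_c^p(z))$ is continuous. By Kakutani's fixed-point theorem, some $p$ is supported on $\arg\max_zf_z(p)$. For this $p$,

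$$\max_zf_z(p)=\mathbb E_c\sum_zp(z)\,g(U_c^p(z)).$$

The inner sum is a right-endpoint Riemann sum of a nonincreasing function, so it is at most $\int_0^1g$. $\square$

The second lemma replaces an arbitrary compatible executor by a single success rate.

**Lemma 2.** *Fix $p$, $c$, a compatible $S$, and modes $b_1\succeq_c\dots\succeq_cb_k$, with repetitions allowed. Put $u_i=U_c^p(b_i)$. There are $i\le k$ and $r\in[0,1]$ such that*

$$\sum_zp(z)S_{zc}\ge u_ir,\qquad \prod_{j=1}^k(1-S_{b_jc})=(1-r)^i.$$

*Proof.* If $S_{b_1c}\in\{0,1\}$, take $i=1$ and $r=S_{b_1c}$. Otherwise put $s_j=-\ln(1-S_{b_jc})$ and $\sigma=\sum_js_j>0$, and set $u_0=s_{k+1}=0$. Compatibility gives $s_1\ge\dots\ge s_k$ and

$$\sum_zp(z)S_{zc}\ge\sum_{j=1}^k(u_j-u_{j-1})(1-e^{-s_j}).$$

The right side is concave in $s=(s_1,\dots,s_k)$. Let $s^{(i)}$ have its first $i$ coordinates equal to $\sigma/i$ and the rest zero. Then $s$ is the convex combination of the $s^{(i)}$ with weights $i(s_i-s_{i+1})/\sigma$.

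Hence the right side is at least its value at some $s^{(i)}$. That value is $u_ir$, where $r=1-e^{-\sigma/i}$. Finally, $(1-r)^i=e^{-\sigma}$ is the required product. $\square$

The next lemma supplies the lower bounds for Results 2–4.

**Lemma 3.** *For $1\le j\le J$ and $1\le i\le k$, choose $r_{ji}\in[0,1]$ and $\lambda_{ji}\ge0$ with $\Lambda=\sum_{j,i}\lambda_{ji}\le1$. Put $u_j=\frac1k\sum_{l\le j}\sum_i i\lambda_{li}$. Then*

$$\sum_{j,i}\lambda_{ji}\big[F(u_j,r_{ji})-(1-r_{ji})^i\big]$$

*is a lower bound:*

- *(a) on $\mathcal R_{\rm rs}(n,k)$, with $F(u,r)=(1-ur)^n$;*
- *(b) on $\mathcal R_{\rm ptts}(n,k)$, with $F(u,r)=(1-r)^{nu}$, if all $r_{ji}<1$;*
- *(c) on $\mathcal R_{\rm ptts}(n,k)$, with $F(u,r)=e^{-nur/(1-\Lambda)}$, if $\Lambda<1$.*

*Proof.* Take $M$ disjoint teams of $k$ modes. A category is generated by treating the teams independently. With probability $\lambda_{ji}$, a team has type $(j,i)$: a uniformly random set of $i$ of its modes receives training rate $2^{-j}$. With probability $1-\Lambda$, the team is idle. All other rates are zero. Each mode thus has training rate at least $2^{-j}$ with probability $u_j$.

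Fix a planner. Some team $\tau$ appears in its plan with probability at most $n/M$. Define a compatible executor as follows. When $\tau$ has type $(j,i)$, set $S_{zc}=r_{ji}\mathbf 1\{R_{zc}\ge2^{-j}\}$ for all $z$. When $\tau$ is idle, set all rates to zero.

The specialist that uses each mode of $\tau$ once has error $(1-r_{ji})^i$ on type $(j,i)$. Let $X_j$ count the planner's branches whose training rate is at least $2^{-j}$. For a plan avoiding $\tau$, this count is independent of the type of $\tau$. Therefore

$$\operatorname{Reg}_k(\pi)\ge\sum_{j,i}\lambda_{ji}\big[\mathbb E(1-r_{ji})^{X_j}-(1-r_{ji})^i\big]-\frac nM.$$

It remains to show $\mathbb E(1-r)^{X_j}\ge F(u_j,r)$ and let $M\to\infty$.

For (a), let $P_c$ be the $p$-mass of modes with training rate at least $2^{-j}$. Then $\mathbb EP_c=u_j$, and Jensen's inequality gives $\mathbb E(1-rP_c)^n\ge(1-ru_j)^n$.

For (b), apply Jensen's inequality using $\mathbb EX_j=nu_j$.

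For (c), fix a plan with $n_\nu$ branches in team $\nu$, and let each branch counted by $X_j$ succeed independently with probability $r$. The probability $y_\nu$ of a success in team $\nu$ is at most both $n_\nu u_jr$ and $\Lambda$. Independence of the teams and $1-y\ge e^{-y/(1-y)}$ give

$$\mathbb E(1-r)^{X_j}=\prod_\nu(1-y_\nu)\ge e^{-nu_jr/(1-\Lambda)}.$$

Average over plans. $\square$

**Proposition 2.** *Equation (1) holds for all $n,k\ge1$.*

*Proof.* Fix $\theta$ and take $p$ from Lemma 1 with $g=g_\theta$. Fix a compatible executor and a specialist plan. In each category, sort the plan and apply Lemma 2. The sampler's error minus the specialist's is at most

$$D_i(u_i)\le\theta+i\,g_\theta(u_i)\le\theta+\sum_{j=1}^kg_\theta\big(U_c^p(b_j)\big),$$

because $u_j\le u_i$ for $j\le i$. The last sum does not depend on the sorting. Its expectation is at most $k\int_0^1g_\theta$, which proves the upper bound.

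For the lower bound, consider the linear program

$$\max_{\lambda\ge0}\ \sum_{j,i}\lambda_{ji}D_i(j/J)\quad\text{subject to}\quad\sum_{j,i}\lambda_{ji}\le1,\qquad\sum_i i\lambda_{ji}\le\frac kJ\quad(1\le j\le J).$$

Every feasible point has $u_j\le j/J$ in Lemma 3. Choosing $r_{ji}$ to attain $D_i(j/J)$, part (a) shows that the program's value is at most $\mathcal R_{\rm rs}(n,k)$.

The dual minimizes $\theta+\frac kJ\sum_jy_j$ over $\theta,y_j\ge0$ with $\theta+iy_j\ge D_i(j/J)$. Its value is

$$\min_{0\le\theta\le1}\Big\{\theta+\frac kJ\sum_{j=1}^Jg_\theta(j/J)\Big\}.$$

By monotonicity of $g_\theta$, this is at least the right side of (1) minus $k/J$. Apply strong duality and let $J\to\infty$. $\square$

**Result 3: One curve governs all planners.** We first record the shape of $L$, which vanishes on $[0,1]$. For $v>1$, the maximizing $a$ is $\ln v/(v-1)$, so

$$L(v)=(1-1/v)\,v^{-1/(v-1)},\qquad L'(v)=\frac{he^{-h}}v,\quad h=\frac{v\ln v}{v-1}.$$

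Since $h>1$ increases with $v$, the function $L$ is strictly concave on $[1,\infty)$, where it increases from zero to one. The condition $L'(v)=L(v)/v$ reduces to $v\ln v=(v-1)^2$. It follows that $\Phi$ is concave and differentiable, with $L\le\Phi<1$ and $0<\Phi'\le\kappa$.

**Lemma 4.** *Suppose $L(v)\le\theta+\beta v$ for all $v\ge0$, where $\theta\ge0$ and $\beta>0$. Let $x\ge0$, $t>0$, $1\le i\le k$ and $r\in[0,1]$ satisfy $e^{-xr}-(1-r)^i>\theta+it$. Then $t<1$ and*

$$x\le\ln(1/t)+\min\{k,\beta/t\}.$$

*Proof.* The hypothesis forces $t<1$ and $r>0$. We may assume $x>0$ and, by continuity, $r<1$. Put $a=xr$ and $h=-i\ln(1-r)$. Then

$$\theta+it<e^{-a}-e^{-h}\le L(h/a)\le\theta+\beta h/a.$$

Thus $a<\ln(1/t)$, $a<h$, and $ia/h<\beta/t$. Also $1/r=1+1/(e^{h/i}-1)\le1+i/h$. Hence $x=a/r\le a+ia/h$, which gives the claim. $\square$

**Proposition 3.** *The inequalities (2) hold for all $n,k\ge1$.*

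*Proof.* Put $v=kH_k/n$ and $w=\min\{1,v/v_*\}$. Apply Lemma 3(b) with $J=k$,

$$\lambda_{jj}=\frac{w}{jH_k},\qquad r_{jj}=1-e^{-h/j},$$

and all other parameters zero. Then $\Lambda=w$ and $nu_j=wj/v$, so the regret is at least $w(e^{-hw/v}-e^{-h})$. Maximizing over $h\ge0$ gives $wL(v/w)=\Phi(v)$.

The middle inequality holds by definition. For the last, let $\theta+\beta v$ be the tangent to $\Phi$ at $k\ln k/n$. It dominates $L$, and it has $0\le\theta<1$ and $0<\beta\le\kappa$. Since $(1-ur)^n\le e^{-nur}$, Lemma 4 bounds the length of each level set $\{u:g_\theta(u)>t\}$. Integrating these lengths gives

$$n\int_0^1g_\theta\le\int_0^1\Big(\ln\frac1t+\min\Big\{k,\frac\beta t\Big\}\Big)dt=\beta\ln k+1+\beta\ln\frac e\beta.$$

Now $\beta\ln(e/\beta)\le\kappa\ln(e/\kappa)<0.4$. Substitute into (1). $\square$

**Result 4: Coordination does not change the leading term.**

**Proposition 4.** *For all $n,k\ge1$, we have $\mathcal R_{\rm rs}(n,k)\le\alpha_kk/n$. For each $k$,*

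$$\lim_{n\to\infty}\frac nk\mathcal R_{\rm ptts}(n,k)=\lim_{n\to\infty}\frac nk\mathcal R_{\rm rs}(n,k)=\alpha_k,\qquad\kappa H_k\le\alpha_k\le\kappa\ln k+1.4.$$

*Moreover, $\sup_k\mathcal R_{\rm rs}(n,k)/\mathcal R_{\rm ptts}(n,k)\to1$ as $n\to\infty$.*

*Proof.* For the first claim, take $\theta=0$ in (1) and use $g_0(u)\le G_k(nu)$.

Next fix $k$, $J$ and $\delta>0$. For $j\le J$, let $(i_j,r_{ji_j})$ attain $G_k(j\delta)$. Set $\lambda_{ji_j}=k\delta/(ni_j)$ and all other weights to zero. Then $nu_j=j\delta$ and $\Lambda\le kJ\delta/n\to0$. Lemma 3(c) gives

$$\liminf_{n\to\infty}\frac nk\mathcal R_{\rm ptts}(n,k)\ge\delta\sum_{j=1}^JG_k(j\delta).$$

Letting $J\to\infty$ and then $\delta\to0$ proves both limits. The bounds on $\alpha_k$ follow from (2).

For uniformity, take $k\ge2$ and put $v=k\ln k/n$ and $s=\sqrt{\ln k}$. If $v\ge s$, the ratio is at most $1/\Phi(s)$, because regret never exceeds one. If $v\le s$, concavity gives $\Phi(v)\ge v\Phi(s)/s$, so (2) bounds the ratio by $1+1.4/(s\Phi(s))$. Both bounds are independent of $n$ and tend to one as $k\to\infty$. The limits above handle the finitely many remaining values of $k$. $\square$

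**Result 5: Upgrading the executor incurs the same logarithm.**

**Proposition 5.** *Restrict deployed executors to $S=\phi(R)$, where $\phi:[0,1]\to[0,1]$ is concave and nondecreasing, $\phi(0)=0$ and $\phi(x)\ge x$. Let $k\ge2$ and $v=(k-1)H_{k-1}/n$. The minimax regret over all planners is at least $\kappa v/(1+v/v_*)$. If $v\ge v_*$, it is at least $\Phi(v)$.*

*Proof.* Put $m=k-1$, fix an integer $Q\ge1$, and take $\delta\in(0,1)$. The modes are $z_0$ and the triples $(\ell,j,a)$ with $1\le\ell\le Q$ and $1\le j,a\le m$. A category consists of a uniform group $\ell$ and independent uniform subsets $T_j\subseteq\{1,\dots,m\}$ with $|T_j|=j$.

Write $\rho_{\ell,j}=\delta^{(\ell-1)k+j}$ for $0\le j\le k$. In group $\ell$, mode $(\ell,j,a)$ has training rate $\rho_{\ell,j}$ if $a\in T_j$, and $z_0$ has rate $\rho_{\ell,k}$. All other rates are zero.

Fix a planner, and let $n_{\ell,j}$ be its expected number of branches in the modes $(\ell,j,\cdot)$. In group $\ell$, its expected number of branches with rate at least $\rho_{\ell,j}$ is

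$$E_{\ell,j}=\frac1m\sum_{i\le j}i\,n_{\ell,i}\qquad(1\le j\le m).$$

Set $\mu_j=1/(j+1)$ for $j<m$ and $\mu_m=1$. Then $\sum_j\mu_j=H_m$ and $\sum_{j\ge i}\mu_j/j=1/i$. Hence $\sum_{\ell,j}\mu_jE_{\ell,j}/j\le n/m$, and some pair $(\ell,j)$ has $E_{\ell,j}/j\le1/(Qv)$.

For this pair and $h\ge0$, put $r=1-e^{-h/j}$ and

$$\phi(x)=r\min\{1,x/\rho_{\ell,j}\}+(1-r)\min\{1,x/\rho_{\ell,0}\}.$$

This function is admissible. Entrywise, $\phi(R)$ is within $\delta$ of the following executor: nonzero rates in earlier groups become one, rates at least $\rho_{\ell,j}$ in group $\ell$ become $r$, and all others become zero. Passing to that executor changes the regret by at most $(n+k)\delta$.

The specialist uses $z_0$ and all $m$ modes $(\ell,j,\cdot)$. It always succeeds in earlier groups, and both planners always fail in later groups. In group $\ell$, its error is $e^{-h}$. By Jensen's inequality, the fixed planner's error there is at least $e^{-h/(Qv)}$.

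Optimizing $h$ and letting $\delta\to0$ gives the lower bound $L(Qv)/Q$. Take $Q=\lceil v_*/v\rceil$. The bound is then at least $L(v_*)/(1+v_*/v)=\kappa v/(1+v/v_*)$, and it equals $\Phi(v)$ when $v\ge v_*$. $\square$

**Result 6: A convex objective certifies transfer.**

**Proposition 6.** *The objective (3) is convex, and $\min_p\mathcal J(p)\le(\kappa\ln k+1.5)k/n$. Let $\gamma\ge1$, and suppose that*

$$R_{zc}\ge R_{z'c}\ \Longrightarrow\ \gamma S_{zc}\ge S_{z'c}$$

*outside a set of categories of mass $\eta$. Then every $p$ and every integer $N\ge\gamma n$ satisfy*

$$\epsilon(p^{\otimes N};S)-\epsilon_k^*(S)\le\mathcal J(p)+\eta.$$

*Proof.* The function $\chi$ is a convex decreasing bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $\Gamma$ is therefore positive, convex and decreasing. Ranks are linear in $p$, so $\mathcal J$ is convex.

Since $\chi(1)=\kappa$ and $\chi(1+\kappa)\le0$,

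$$\int_0^\infty\Gamma=\int_0^\infty\chi_+\le1+\tfrac32\kappa+\kappa\ln(k/\kappa)+\kappa^2\le\kappa\ln k+1.5.$$

Lemma 1 with $g(u)=\Gamma(nu)$ now bounds the minimum. Lemma 4 with $(\theta,\beta)=(0,\kappa)$ shows that $G_k(x)>t>0$ implies $x\le\chi(t)$. Thus $G_k\le\Gamma$.

In a nonexceptional category, define $\widetilde S_{zc}=\max\{S_{z'c}:R_{z'c}\le R_{zc}\}$. These rates are compatible and satisfy $S_{zc}\le\widetilde S_{zc}\le\gamma S_{zc}$. The sampler's error is at most $\exp(-n\sum_zp(z)\widetilde S_{zc})$. The specialist's error under $S$ is at least its error under $\widetilde S$. By Lemma 2, their difference is at most

$$e^{-nu_ir}-(1-r)^i\le i\,G_k(nu_i)\le\sum_{j=1}^k\Gamma\big(nU_c^p(b_j)\big).$$

Take expectations, bounding the difference by one on exceptional categories. $\square$

### A.1 Closed-Form Analysis of Small Specialist Budgets

**One branch.** The expression defining $D_1$ is convex in $r$, so $D_1(u)=(1-u)^n$. Equation (1) becomes

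$$\mathcal R_{\rm rs}(n,1)=\min_\theta\int_0^1\max\{\theta,(1-u)^n\}\,du=\frac1{n+1},$$

which recovers the rate of Cai and Zheng (2026).

**Two, three and four branches.** Taking $i=r=1$ shows that $G_k(x)\ge e^{-x}$. By continuity, $\alpha_k=1$ if and only if $e^{-xr}-(1-r)^i\le ie^{-x}$ for all $x>0$, $0\le r<1$ and $i\le k$.

With $q=1-r$ and $y=xq$, this inequality reads $e^y-q^ie^{y/q}\le i$. The minimum of $q^ie^{y/q}$ over $0<q\le1$ is $(ey/i)^i$ when $y\le i$, and $e^y$ otherwise. The condition is therefore

$$e^y\le i+(ey/i)^i\qquad(0\le y\le i,\ \ 1\le i\le k).\tag{4}$$

For $i\le3$, we verify it by bounding the increasing function $\big(e^y-\sum_{l<i}y^l/l!\big)/y^i$ by its value at $y=i$.

- For $i=1$, we get $e^y\le1+(e-1)y\le1+ey$.
- For $i=2$, we get $e^y\le1+y+1.1y^2\le2+1.35y^2$, and $1.35<e^2/4$.
- For $i=3$, we get $e^y\le1+y+y^2/2+0.43y^3\le3+0.74y^3$, and $0.74<e^3/27$. The second inequality holds because $y+y^2/2-0.31y^3$ has maximum below $1.7$ on $y\ge0$.

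For $i=4$, condition (4) fails at $y=2.2$, since $e^{2.2}>9.02$ while $4+(0.55e)^4<9$. Hence $\alpha_1=\alpha_2=\alpha_3=1$, and $\alpha_k>1$ for every $k\ge4$.
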